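# A Short Proof of Uniform Ergodicity for the Andersen Thermostat

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of E and Li that the Andersen process of $N$ particles on a torus, with a smooth potential, is uniformly ergodic, with rate at least $\kappa(\nu_0)\nu^{2N}$ for all collision frequencies $0<\nu\le\nu_0$. After two collisions of each particle, the state is a Lipschitz function of the new velocities and lies at bounded distance from an invertible linear function of them. These two facts imply Doeblin's condition, without any Jacobian estimate or short-time expansion. The proof also covers the discrete-time process and its forward Euler and velocity Verlet approximations, for every time step up to $1/(2\nu_0)$. For small time steps we recover the error estimates of E and Li for the numerical invariant measures, without their logarithmic factor.

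## 1 Introduction

### 1.1 Continuous-Time Andersen Process

Andersen's thermostat [1] holds a particle system at temperature $1/\beta$ by occasionally redrawing the velocity of one particle. We consider $N$ particles of unit mass in dimension $d$, with phase space $\Gamma=\mathbb D\times\mathbb R^{dN}$, where $\mathbb D=\mathbb R^{dN}/\mathbb Z^{dN}$. Given a smooth potential $\Phi$ on $\mathbb D$, put $\mathbf F=-\nabla\Phi$ and let $\mathcal H^t$ be the flow of

$$\dot{\mathbf q}=\mathbf v,\qquad \dot{\mathbf v}=\mathbf F(\mathbf q). \tag{1.1}$$

A *collision of particle $i$* replaces $\mathbf v_i$ by a fresh Gaussian vector of law $\mathcal N(0,\beta^{-1}I_d)$ and leaves the other coordinates alone.

**DEFINITION 1.1** The *continuous-time Andersen process* follows (1.1), except that at each point of a Poisson process of rate $\nu>0$ a uniformly chosen particle collides. The Poisson process, the particle labels, and the new velocities are all independent. The transition kernel is denoted by $P^t$.

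Equivalently, the particles collide at the points of $N$ independent Poisson processes of rate $\nu/N$.

### 1.2 Discrete-Time Andersen Process

**DEFINITION 1.2** Let $0<h\le1/\nu$. One step of the *discrete-time Andersen process* applies $\mathcal H^h$ and then, with probability $\nu h$, makes a uniformly chosen particle collide. All random choices are independent. The one-step kernel is denoted by $P_h$.

The Gibbs probability measure

$$\pi(d\mathbf x)\propto e^{-\beta H(\mathbf x)}\,d\mathbf x,\qquad H(\mathbf q,\mathbf v)=\tfrac12\,\mathbf v\cdot\mathbf v+\Phi(\mathbf q),$$

is invariant for both processes. Indeed, the flow preserves volume and energy, and a collision redraws $\mathbf v_i$ from its conditional law under $\pi$.

### 1.3 Outline of the Paper

The central result of E and Li [5, Theorems 2.12 and 2.13] is that, for $0<\nu\le\nu_0$,

$$\sup_{\mathbf x\in\Gamma}\|P^t(\mathbf x,\cdot)-\pi\|_{TV}\le c\exp\big(-\kappa(\nu_0)\,\nu^{2N}t\big),$$

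with $c$ independent of $\nu$, $\nu_0$, and $t$, and that the same holds in discrete time, uniformly in small $h$. We prove this in Section 2 with $c=e$. The continuous-time proof consists of Doeblin's lemma and Section 2.1.

In Section 3 we deduce the results of [5] on the Euler and Verlet schemes: ergodicity and, for small $h$, absolute continuity and error estimates for the invariant measure. The separate discussion of the Lorentz gas in [5] is not considered here.

From [5] we keep the plan of verifying Doeblin's condition with two collisions per particle. We carry it out with a principle used by Durmus, Moulines, and Saksman [4, Section 4] for Hamiltonian Monte Carlo: to bound the law of a function of a Gaussian vector from below, it suffices that the function be Lipschitz and cover the target set. Other related work is discussed in Section 4.

### 1.4 Notation and Elementary Facts

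Throughout, $|\cdot|$ is the maximum norm, $m=2dN$, and vol is Lebesgue measure. All constants may depend on $d,N,\beta,\Phi$, and the constant implicit in $\lesssim$ depends on nothing else. Kernels act on measures from the right, and $\|\mu\|_{TV}=\sup_E|\mu(E)|$. We write $\sigma$ for the uniform probability measure on $\mathbb D\times[0,1)^{dN}$.

Regard $\mathbf F$ as a periodic function on $\mathbb R^{dN}$, and fix $M\ge1$ such that

$$|\mathbf F(\mathbf q)|\le M,\qquad |\mathbf F(\mathbf q)-\mathbf F(\mathbf q')|\le M|\mathbf q-\mathbf q'|.$$

The vector field in (1.1) is then $M$-Lipschitz. By Gronwall's inequality, the lift of $\mathcal H^t$ to $\mathbb R^m$ is $e^{Mt}$-Lipschitz.

An $L$-Lipschitz map of $\mathbb R^m$ sends a cube of side $r$ into a cube of side $Lr$, so it multiplies outer Lebesgue measure by at most $L^m$. We also use Brouwer's theorem, that a continuous map of a closed cube into itself has a fixed point, and the following classical lemma.

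**LEMMA 1.3 (Doeblin)** *Let $K^t$ be a Markov semigroup on $\Gamma$, indexed by $t\ge0$ or by $t=0,h,2h,\dots$. Suppose that $K^T(\mathbf x,\cdot)\ge\epsilon\sigma$ for some $T,\epsilon>0$ and all $\mathbf x$. Then, for all probability measures $\mu,\mu'$,*

$$\|\mu K^T-\mu'K^T\|_{TV}\le(1-\epsilon)\|\mu-\mu'\|_{TV}. \tag{1.2}$$

*There is a unique invariant probability measure $\mu_*$, and for all $\mathbf x$ and $t$,*

$$\|K^t(\mathbf x,\cdot)-\mu_*\|_{TV}\le e\cdot\exp(-\epsilon t/T).$$

PROOF: The kernel $K^T-\epsilon\sigma$ is nonnegative, has mass $1-\epsilon$, and acts on $\mu-\mu'$ as $K^T$ does. This gives (1.2). By the contraction principle, $K^T$ fixes a unique probability measure $\mu_*$. It also fixes $\mu_*K^t$, so $\mu_*K^t=\mu_*$. Finally, iterating (1.2) bounds the distance at time $t$ by $(1-\epsilon)^{\lfloor t/T\rfloor}\le e^{1-\epsilon t/T}$. □

## 2 Ergodicity of the Andersen Process

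### 2.1 Continuous-Time Andersen Process

Our first lemma is a simple instance of the principle from [4].

**LEMMA 2.1** *Let $\Psi:\mathbb R^m\to\mathbb R^m$ be $L$-Lipschitz. Suppose that an invertible linear map $A$ satisfies*

$$|\Psi(\mathbf z)-A\mathbf z|\le L\quad\text{and}\quad|A^{-1}\mathbf z|\le L|\mathbf z|\qquad\text{for all }\mathbf z.$$

*If $Z$ has law $\mathcal N(0,\beta^{-1}I_m)$, then*

$$\mathbb P(\Psi(Z)\in E)\ge\eta\operatorname{vol}(E)\qquad\text{for all Borel }E\subset[0,1)^m,$$

*where $\eta>0$ depends only on $L,m,\beta$.*

PROOF: Let $B=\{|\mathbf z|\le L(1+L)\}$. For $\mathbf y\in E$, the continuous map

$$\mathbf z\mapsto A^{-1}\big(\mathbf y+A\mathbf z-\Psi(\mathbf z)\big)$$

sends $B$ into $B$. It therefore has a fixed point, at which $\Psi(\mathbf z)=\mathbf y$. Thus $E=\Psi(B\cap\Psi^{-1}E)$. If $\gamma>0$ is the minimum of the density of $Z$ on $B$, then

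$$\mathbb P(\Psi(Z)\in E)\ge\gamma\operatorname{vol}(B\cap\Psi^{-1}E)\ge\gamma L^{-m}\operatorname{vol}(E).\qquad\square$$

**LEMMA 2.2** *Let $1\le T\le T_0$. Start the system at any $\mathbf x\in\Gamma$, and suppose that during $(0,T]$ each particle $i$ collides exactly twice, at prescribed times $s_i$ and $t_i\ge s_i+1$. Then the law of the state at time $T$ is at least $\eta\sigma$, where $\eta=\eta(T_0)>0$ does not depend on $\mathbf x$, $T$, or the collision times.*

PROOF: Lift $\mathbf x=(\mathbf q,\mathbf v)$ to $\mathbb R^m$, choosing the lift so that

$$\mathbf a_i:=\mathbf q_i+s_i\mathbf v_i\in[0,1)^d\qquad\text{for all }i.$$

Let $\mathbf u_i$ and $\mathbf w_i$ be the velocities given to particle $i$ at times $s_i$ and $t_i$. Put $\mathbf z=(\mathbf u,\mathbf w)\in\mathbb R^m$, and let $\Psi(\mathbf z)$ be the lifted state at time $T$. We check the three hypotheses of Lemma 2.1.

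First, let $X_t$ and $X'_t$ be the trajectories produced by $\mathbf z$ and $\mathbf z'$. The quantity $\max\{|X_t-X'_t|,|\mathbf z-\mathbf z'|\}$ starts at $|\mathbf z-\mathbf z'|$. It does not increase at a collision, and it grows by a factor of at most $e^{M\tau}$ during a flight of duration $\tau$. Hence

$$|\Psi(\mathbf z)-\Psi(\mathbf z')|\le e^{MT}|\mathbf z-\mathbf z'|. \tag{2.1}$$

Second, if there were no force, particle $i$ would move with the successive velocities $\mathbf v_i,\mathbf u_i,\mathbf w_i$. The final state would be $(\mathbf a,0)+A\mathbf z$, where the position and velocity of particle $i$ in $A\mathbf z$ are

$$(A\mathbf z)_i=\big((t_i-s_i)\mathbf u_i+(T-t_i)\mathbf w_i,\ \mathbf w_i\big).$$

The true and force-free velocities of particle $i$ agree at times $0$, $s_i$, and $t_i$, and at other times their difference has derivative $\mathbf F_i$. So the velocities never differ by more than $MT$, nor the positions by more than $MT^2$. Since $|\mathbf a|\le1$,

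$$|\Psi(\mathbf z)-A\mathbf z|\le1+MT^2. \tag{2.2}$$

Third, we can solve $A\mathbf z=\mathbf y$ for $\mathbf w_i$ and then for $\mathbf u_i$. As $t_i-s_i\ge1$, this gives $|A^{-1}\mathbf y|\le(1+T)|\mathbf y|$.

Lemma 2.1 now applies with $L=e^{MT_0}+MT_0^2$. Projecting back to $\Gamma$ proves the claim. □

**THEOREM 2.3** *For every $\nu_0>0$ there is $\kappa=\kappa(\nu_0)>0$ such that, for all $0<\nu\le\nu_0$, $\mathbf x\in\Gamma$, and $t\ge0$,*

$$\|P^t(\mathbf x,\cdot)-\pi\|_{TV}\le e\cdot\exp(-\kappa\nu^{2N}t).$$

PROOF: With probability $(\nu/N)^{2N}e^{-3\nu}$, every particle collides exactly once in $(0,1]$, never in $(1,2]$, and exactly once in $(2,3]$. On this event, condition on the times and labels of the collisions. The new velocities remain independent Gaussians, so Lemma 2.2 with $T=T_0=3$ gives

$$P^3(\mathbf x,\cdot)\ge\eta\,(\nu/N)^{2N}e^{-3\nu}\,\sigma .$$

Since $\pi$ is invariant, Lemma 1.3 gives the theorem with $\kappa=\frac13\eta N^{-2N}e^{-3\nu_0}$. □

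### 2.2 Discrete-Time Andersen Process

Only the probability of the collision pattern has to be recomputed.

**THEOREM 2.4** *For every $\nu_0>0$ there is $\kappa=\kappa(\nu_0)>0$ such that, for all $0<\nu\le\nu_0$, $0<h\le1/(2\nu_0)$, $\mathbf x\in\Gamma$, and $n\ge0$,*

$$\|P_h^n(\mathbf x,\cdot)-\pi\|_{TV}\le e\cdot\exp(-\kappa\nu^{2N}nh).$$

PROOF: Put $k=\lfloor1/h\rfloor+N$ and $T=3kh$. Then $kh\ge1$ and $T\le T_0:=3+3N/(2\nu_0)$.

Divide the first $3k$ steps into three blocks of $k$ steps. Require every particle to collide exactly once in the first block, never in the second, and exactly once in the third. The number of ways to choose the collision steps is

$$\big[k(k-1)\cdots(k-N+1)\big]^2\ge h^{-2N}.$$

Since $1-\lambda\ge e^{-2\lambda}$ for $0\le\lambda\le\frac12$, each choice has probability

$$(\nu h/N)^{2N}(1-\nu h)^{3k-2N}\ge(\nu h/N)^{2N}e^{-2\nu_0T_0}.$$

Lemma 2.2 applies to each choice. Summing, we obtain

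$$P_h^{3k}(\mathbf x,\cdot)\ge\theta\nu^{2N}\sigma,\qquad\theta:=\eta(T_0)\,N^{-2N}e^{-2\nu_0T_0}. \tag{2.3}$$

Lemma 1.3 gives the theorem with $\kappa=\theta/T_0$. □

## 3 Forward Euler and Velocity Verlet Approximations

### 3.1 Ergodicity of the Approximate Processes

Let $\mathcal T:(\mathbf q,\mathbf v)\mapsto(\mathbf q',\mathbf v')$ be either the forward Euler step

$$\mathbf q'=\mathbf q+h\mathbf v,\qquad\mathbf v'=\mathbf v+h\mathbf F(\mathbf q),$$

or the velocity Verlet step

$$\mathbf p=\mathbf v+\tfrac h2\mathbf F(\mathbf q),\qquad\mathbf q'=\mathbf q+h\mathbf p,\qquad\mathbf v'=\mathbf p+\tfrac h2\mathbf F(\mathbf q').$$

(The display defining the Verlet step in [5] omits the term $\frac12h^2\mathbf F(\mathbf q)$ from $\mathbf q'$. The proofs there use the standard scheme above.) Let $Q_h$ be the kernel obtained by putting $\mathcal T$ in place of $\mathcal H^h$ in Definition 1.2.

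**LEMMA 3.1** *If $T$ and the collision times are multiples of $h$, then Lemma 2.2 holds with the flow replaced by iterates of $\mathcal T$, and with $\eta$ independent of $h$.*

PROOF: The flow was used only to obtain (2.1) and (2.2). We show that both hold with $2M$ in place of $M$.

The Euler step is $(1+Mh)$-Lipschitz, and the Verlet step is $(1+Mh/2)^2(1+h)$-Lipschitz. Both constants are at most $e^{2Mh}$, which gives (2.1).

Both schemes satisfy $|\mathbf v'-\mathbf v|\le Mh$ and $|\mathbf q'-\mathbf q-h\mathbf v|\le Mh^2$. The velocities therefore stay within $MT$ of the force-free ones. Each of the $T/h$ steps adds at most $MTh+Mh^2\le2MTh$ to the difference of the positions, which gives (2.2). □

**THEOREM 3.2** *Let $0<\nu\le\nu_0$ and $0<h\le1/(2\nu_0)$. For either scheme, $Q_h$ has a unique invariant probability measure $\mu^h$. There is $\kappa=\kappa(\nu_0)>0$ such that, for all $\mathbf x\in\Gamma$ and $n\ge0$,*

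$$\|Q_h^n(\mathbf x,\cdot)-\mu^h\|_{TV}\le e\cdot\exp(-\kappa\nu^{2N}nh).$$

PROOF: By Lemma 3.1, the count leading to (2.3) gives

$$Q_h^{3k}(\mathbf x,\cdot)\ge\theta\nu^{2N}\sigma,\qquad 3kh\le T_0, \tag{3.1}$$

with the same $k$ and $T_0$ and a new $\theta=\theta(\nu_0)>0$. Apply Lemma 1.3. □

### 3.2 Regularity of the Invariant Measure

Suppose now that $h\le1/(2M)$. Then $\mathcal T$ is a diffeomorphism of $\Gamma$. The Verlet step is a composition of three volume-preserving shears. The lifted Euler step is the identity plus a smooth $\frac12$-Lipschitz map, hence a diffeomorphism of $\mathbb R^m$, and it commutes with integer translations of $\mathbf q$.

**THEOREM 3.3** *If $0<\nu\le\nu_0$ and $0<h\le\min\{1/(2\nu_0),1/(2M)\}$, then for either scheme $\mu^h$ is absolutely continuous with respect to Lebesgue measure.*

PROOF: Diffeomorphisms and collisions preserve absolute continuity, so each $\pi Q_h^n$ vanishes on Lebesgue null sets. By Theorem 3.2, these measures converge to $\mu^h$ in total variation. □

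### 3.3 Error Analysis

Let $r=1$ for the Euler scheme and $r=2$ for the Verlet scheme. Write $\mathcal T_*\pi$ for the image of $\pi$ under $\mathcal T$.

**LEMMA 3.4** *For $0<h\le1/(2M)$ we have $\|\mathcal T_*\pi-\pi\|_{TV}\lesssim h^{r+1}$.*

PROOF: Put $J=|\det D\mathcal T|$ and $\delta=H\circ\mathcal T-H$. A change of variables gives

$$2\|\mathcal T_*\pi-\pi\|_{TV}=\int|1-Je^{-\beta\delta}|\,d\pi\le\int\big(|1-J|+\beta|\delta|\big)e^{\beta|\delta|}\,d\pi .$$

Since $\Phi$ is bounded and $|\mathbf v'-\mathbf v|\le\frac12$, we have $|\delta|\lesssim1+|\mathbf v|$. As $\mathbf v$ is Gaussian under $\pi$, it suffices to prove that

$$|1-J|+|\delta|\lesssim h^{r+1}(1+|\mathbf v|)^{r+1}. \tag{3.2}$$

For the Euler scheme, $J=|\det(I-h^2D\mathbf F(\mathbf q))|=1+O(h^2)$ and

$$\delta=\big[\Phi(\mathbf q+h\mathbf v)-\Phi(\mathbf q)-h\mathbf v\cdot\nabla\Phi(\mathbf q)\big]+\tfrac{h^2}2\,\mathbf F(\mathbf q)\cdot\mathbf F(\mathbf q).$$

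Thus (3.2) follows from Taylor's formula.

For the Verlet scheme, $J=1$. With $\varphi(s)=\Phi(\mathbf q+s\mathbf p)$,

$$\delta=\Big[\varphi(h)-\varphi(0)-\tfrac h2\big(\varphi'(0)+\varphi'(h)\big)\Big]+\tfrac{h^2}8\big[\mathbf F(\mathbf q')\cdot\mathbf F(\mathbf q')-\mathbf F(\mathbf q)\cdot\mathbf F(\mathbf q)\big].$$

The first bracket is the error of the trapezoidal rule for $\int_0^h\varphi'$, so it is $O(h^3|\mathbf p|^3)$. The second bracket is $O(h|\mathbf p|)$. Since $|\mathbf p|\le1+|\mathbf v|$, we again obtain (3.2). □

The last step is the standard perturbation argument for uniformly ergodic chains; compare [8].

**THEOREM 3.5** *For every $\nu_0>0$ there is $c=c(\nu_0)$ such that, for $0<\nu\le\nu_0$ and $0<h\le\min\{1/(2\nu_0),1/(2M)\}$,*

$$\|\mu^h-\pi\|_{TV}\le\frac{c}{\nu^{2N}}\,h^r,$$

*where $r=1$ for forward Euler and $r=2$ for velocity Verlet.*

PROOF: By (3.1), (1.2), and the invariance of $\mu^h$,

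$$\|\mu^h-\pi\|_{TV}\le(1-\theta\nu^{2N})\|\mu^h-\pi\|_{TV}+\|\pi Q_h^{3k}-\pi\|_{TV}.$$

Markov kernels do not increase total variation distance, and collisions preserve $\pi$. Telescoping and using Lemma 3.4, we get

$$\theta\nu^{2N}\|\mu^h-\pi\|_{TV}\le3k\,\|\pi Q_h-\pi\|_{TV}\le\frac{T_0}h\,\|\mathcal T_*\pi-\pi\|_{TV}\lesssim T_0h^r.\qquad\square$$

Since $h\le\frac12$, this implies Theorems 3.19 and 4.8 of [5], whose bounds contain an additional factor $|\log h|$.

## 4 Concluding Remarks

E and Li show that, over a short time, the map from the $2N$ new velocities to the final state is a diffeomorphism. They estimate four families of derivative blocks, propagate the estimates through the collisions by induction, bound the determinant on both sides, and invert the map globally [5, Lemmas 2.6–2.8 and Corollaries 2.9–2.11]. Here that work is replaced by (2.1), (2.2), and Lemma 2.1. Injectivity and nondegeneracy are not needed, because extra preimages and small Jacobians only add mass to the target set. For the same reason, the time interval need not be short. The particles may collide in any order, and one argument serves all four dynamics.

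Several ingredients have precedents besides [4] and [5]. For the linear relaxation Boltzmann equation, which corresponds to $N=1$, Cañizo, Cao, Evans, and Yoldaş [3] place two collisions in the first and last thirds of a time interval. With a confining potential, they combine a shooting argument with an upper bound on a Jacobian. Comparison with force-free motion on the torus is used by Leimkuhler, Matthews, and Stoltz [6] for discretized Langevin dynamics. Sharma [9] uses a similar comparison, together with derivative bounds and a change of variables, for a switching Hamiltonian sampler. Our contribution is the observation that the covering principle of [4] handles the asynchronous collisions of all $N$ particles at once, uniformly in the initial state and the time step.

Finally, we do not claim that the power $\nu^{2N}$ is optimal, and our constants deteriorate quickly with $N$. Li [7] obtains a better dependence on $\nu$ for one particle in one dimension and for free streaming. Bou-Rabee and Eberle [2] obtain Wasserstein bounds with sharp dependence on the dimension, which on the torus require weak interactions and a sufficiently large collision frequency. Those results do not cover the general potentials and small frequencies of Theorem 2.3.

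## Bibliography

[1] Andersen, H. C. Molecular dynamics simulations at constant pressure and/or temperature. *J. Chem. Phys.* **72** (1980), 2384–2393.

[2] Bou-Rabee, N.; Eberle, A. Couplings for Andersen dynamics. arXiv:2009.14239, 2020.

[3] Cañizo, J. A.; Cao, C.; Evans, J.; Yoldaş, H. Hypocoercivity of linear kinetic equations via Harris's theorem. arXiv:1902.10588, 2019.

[4] Durmus, A.; Moulines, É.; Saksman, E. On the convergence of Hamiltonian Monte Carlo. arXiv:1705.00166, version of May 2019.

[5] E, W.; Li, D. The Andersen thermostat in molecular dynamics. *Comm. Pure Appl. Math.* **61** (2008), no. 1, 96–136.

[6] Leimkuhler, B.; Matthews, C.; Stoltz, G. The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. *IMA J. Numer. Anal.* **36** (2016), 13–79. arXiv:1308.5814.

[7] Li, D. On the rate of convergence to equilibrium of the Andersen thermostat in molecular dynamics. *J. Stat. Phys.* **129** (2007), 265–287.

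[8] Mitrophanov, A. Yu. Sensitivity and convergence of uniformly ergodic Markov chains. *J. Appl. Probab.* **42** (2005), 1003–1014.

[9] Sharma, A. Switching Hamiltonian Monte Carlo for sampling from mixture distributions. arXiv:2606.13234, 2026.
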